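\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\st}{\mathrm{st}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How much can the horse hold? Entangled covert channels, bounded adversaries and the threshold of computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What can an algorithm say about the capacity of a classical covert channel whose users share entanglement? Mestel used $\mathrm{MIP}^*=\mathrm{RE}$ to argue that one particular gap in this capacity is undecidable. We work in his finite-round model, where the adversary learns only his transcript, and determine exactly which gaps are undecidable when the adversary can send at most $d\ge2$ different sequences of messages. For Shannon capacity ($\alpha=1$) and R\'enyi capacity of order $1<\alpha<\infty$, with computable parameters, telling capacity at least $c$ from capacity at most $s<c$ is RE-complete if $s$ exceeds the binary divergence $D_\alpha(1/d\,\|\min\{2^{-c},1/d\})$, and is decidable otherwise. The same curve is the exact limit on the advantage that entanglement can give. For min-entropy capacity with secrets of unrestricted size, contrary to the earlier claim, entanglement gives no advantage and the capacity is computable. Finally, if each party sends one bit in each of $n$ rounds, then the largest factor by which entanglement can multiply Shannon capacity is $4^n$, up to a polynomial in $n$.
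\end{abstract}

\section{Introduction}

Suppose that you have audited a system and proved that a process inside it can pass at most a millionth of a bit to an observer outside. Your proof treated both of them as classical. What is it worth if they turn out to share an entangled state?

Mestel~\cite{mestel} set up a model for this question. A victim Alice and an adversary Bob exchange classical messages with a classical system $\C$ for finitely many rounds. The capacity is the most that Bob's transcript can reveal about Alice's secret. Write $\LL(\C)$ for its classical value, which is computable, and $\LL^*(\C)$ for its value with entanglement. Mestel showed that $\LL(\C)=0$ implies $\LL^*(\C)=0$. His main negative result \cite[Theorem 18]{mestel} asserts that it is RE-complete to tell $\LL^*(\C)\ge1$ from $\LL^*(\C)\le s$, where $s\approx0.19$ for Shannon capacity and $s\approx0.58$ for min-entropy capacity. These numbers come from the reduction, which also lets both parties send long messages.

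Our aim is to find where undecidability really begins. Call the number of message sequences that Bob can send to the system the \emph{adversary budget}. For $d\ge2$ and $1\le\alpha<\infty$ put
\begin{equation}\label{eq:phi}
\Phi_{\alpha,d}(c)=D_\alpha\bigl(1/d\,\big\|\,\min\{2^{-c},1/d\}\bigr),
\end{equation}
where $D_\alpha(\lambda\|q)$ is the R\'enyi divergence between coins with parameters $\lambda$ and $q$. Our main theorem concerns R\'enyi capacity of order $\alpha$, which is Shannon capacity when $\alpha=1$.

\begin{quote}
\emph{Let $\alpha$ and $0\le s<c$ be computable. On channels with adversary budget at most $d$, telling $\LL^*\ge c$ from $\LL^*\le s$ is RE-complete if $s>\Phi_{\alpha,d}(c)$, and decidable if $s\le\Phi_{\alpha,d}(c)$.}
\end{quote}

For example, take Shannon capacity and let Bob send a single bit in the whole interaction. No algorithm can tell capacity $1$ from capacity $10^{-6}$, or capacity $2$ from capacity $0.21$. But there is an algorithm that tells capacity $2$ from capacity $0.20$, because $\Phi_{1,2}(2)=1-\frac12\log3\approx0.2075$.

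The curve also answers the auditor's question. For $c>0$, a channel with adversary budget at most $d$, $\LL\le s$ and $\LL^*\ge c$ exists precisely when $s>\Phi_{\alpha,d}(c)$. So the gaps that can be decided are exactly those that entanglement is unable to bridge.

Min-entropy is different. When the secret may be of any size, as in~\cite{mestel}, we prove that $\LL^*=\LL$ for every channel. The min-entropy case of \cite[Theorem 18]{mestel} is therefore false. Undecidability returns if the size of the secret is fixed.

\subsection*{Overview}

Section~\ref{sec:prelim} fixes the model and a class of `regular' leakage measures. Section~\ref{sec:upper} shows that min-entropy capacity is unaffected by entanglement (Theorem~\ref{thm:min}), and that the curve \eqref{eq:phi} limits the advantage at finite orders (Theorem~\ref{thm:tradeoff}). Section~\ref{sec:games} builds channels from non-local games that approach this limit. Section~\ref{sec:threshold} proves a threshold theorem for all regular measures (Theorem~\ref{thm:general}) and then the main theorem (Theorem~\ref{thm:main}). Section~\ref{sec:both} bounds the number $m$ of Alice's message sequences as well. For Shannon capacity and $m\ge2$ we obtain $\LL^*=O(md\log m)\,\LL$, which is tight up to logarithms when $m=2d$ is a power of two (Theorems~\ref{thm:groth} and~\ref{thm:kv}). We end with open questions in Section~\ref{sec:conclusion}.

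\subsection*{Related work}

The closest work is~\cite{mestel}. From it we take the model and the idea of a system that referees a game before passing on a message, but none of our proofs uses its theorems. Games were used similarly for multiple access channels by Leditzky et al.~\cite{leditzky}. Entanglement is now known to raise the Shannon capacity of channels with causal state information~\cite{yj1} and of relay channels~\cite{relay}, and by unbounded factors for multiple access channels with state~\cite{yj2}. Recent undecidability results concern one-shot zero-error capacities~\cite{bmz,dm} and quantum capacity~\cite{xiao}. We know of no earlier exact threshold between decidable and undecidable gaps for an entanglement-assisted capacity. For one-way channels the analogue of Theorem~\ref{thm:min} is known; see~\cite{fw}.

Our hardness results rest on $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre}, its refinements~\cite{dong,cm,tv,xu}, and parallel repetition~\cite{dsv}. Lemma~\ref{lem:mask} is a form of the quantum Goldreich--Levin argument~\cite{cdnt,ac}, written with operator-valued Fourier coefficients as in~\cite{tv}. The use of Grothendieck's inequality to bound one-round Bell violations by the number of answers is due to Degorre et al.~\cite{dklr}; see also~\cite{pv}. Section~\ref{sec:both} carries this over to many rounds and to mutual information. Our lower bound there adapts the analysis by Buhrman et al.~\cite{brsw} of the Khot--Vishnoi game~\cite{kv}.

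\section{Preliminaries}\label{sec:prelim}

\subsection{Classical information flow}

An \emph{$n$-round channel} $\C$ has finite non-empty alphabets for each round. In round $i$, Alice sends $a_i\in\A_i$ and Bob sends $b_i\in\B_i$. The system returns $x_i$ to Alice and $y_i$ to Bob, with a joint distribution depending on all messages so far. Channels given to algorithms have rational probabilities. Write $r=(a_1,x_1,\dots,a_n,x_n)$ and $t=(b_1,y_1,\dots,b_n,y_n)$ for the two traces, and $\C(r,t)$ for the product of the system's $n$ transition probabilities along them. The \emph{victim budget} is $\prod_i|\A_i|$ and the \emph{adversary budget} is $\prod_i|\B_i|$.

We describe a strategy by the product of the probabilities of its choices along a trace~\cite{stengel}. Thus a \emph{strategy} for Alice is a function $f(r)\ge0$ for which there are functions $f_i$ of $(a_1,x_1,\dots,x_{i-1},a_i)$ with
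\begin{equation}\label{eq:levels}
f_n=f,\qquad \sum_{a_i}f_i=f_{i-1}\quad(1\le i\le n),\qquad f_0=1.
\end{equation}
Every such $f$ is realised by choosing $a_i$ with probability $f_i/f_{i-1}$. Strategies take values in $[0,1]$ and form a polytope whose vertices are the deterministic strategies. Bob's strategies $g(t)$ are defined in the same way. For any real function $f$ of $r$, put
\[
w_f(t)=\sum_r f(r)\,\C(r,t).
\]
If Alice uses $f^k$ when her secret is $k$, and Bob uses $g$, then Bob's trace has distribution $V_k=g\,w_{f^k}$. The stochastic matrix $V$ with rows $V_k$ is the \emph{view matrix}. The secret ranges over an arbitrary finite set.

\subsection{Leakage measures}

A \emph{leakage measure} assigns a number $\Cp(V)\ge0$ to each stochastic matrix, and assigns $0$ to matrices with one row. The \emph{classical capacity} $\LL(\C)$ is the supremum of $\Cp(V)$ over the view matrices above.

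Logarithms are to base $2$. Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_tP(t)^\alpha Q(t)^{1-\alpha}$, with the usual limits at $\alpha=1$ and $\alpha=\infty$. Finite orders $\alpha$ are taken to be computable throughout. The \emph{R\'enyi capacity} is
\begin{equation}\label{eq:radius}
\Cp_\alpha(V)=\min_Q\max_kD_\alpha(V_k\|Q),
\end{equation}
and we write $\LL_\alpha$ for the resulting capacity of a channel. For $\alpha=1$ this is the maximum mutual information. For $1<\alpha<\infty$ it is the largest drop in the R\'enyi entropy of the secret, with Arimoto's conditional entropy, and~\cite{csiszar}
\begin{equation}\label{eq:sibson}
\Cp_\alpha(V)=\max_\nu\frac{\alpha}{\alpha-1}\log\sum_t\bigl(\E_{k\sim\nu}V_k(t)^\alpha\bigr)^{1/\alpha}.
\end{equation}
For $\alpha=\infty$ it is the min-entropy capacity $\log\sum_t\max_kV_k(t)$ of~\cite{smith,braun}.\footnote{This is the formula used in \cite[Section VI]{mestel}. Read literally, Definition 3 there would put the expectation outside the logarithm. That variant violates the composition inequality assumed in~\cite{mestel}: it gives $1/2$ for a binary erasure channel with erasure probability $1/2$, but $\log(3/2)$ once erasures are replaced by random bits.} We use the standard facts that $D_\alpha$ satisfies data processing, is quasi-convex in $P$ and is convex in $Q$~\cite{veh}.

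Let $p$ be a distribution and $V^j$ be matrices with a common set of rows. Write $\bigoplus_jp_jV^j$ for the matrix with entry $p_jV^j_k(z)$ in row $k$ and column $(j,z)$. It describes showing Bob an index $j$ independent of the secret, and then an output of $V^j$.

\begin{definition}
A leakage measure is \emph{regular} if the following hold.
\begin{enumerate}[(R1)]
\item $\Cp(EVG)\le\Cp(V)$ for all stochastic matrices $E,G$.
\item $\Cp(\bigoplus_jp_jV^j)\le\max_j\Cp(V^j)$.
\item For every $N$ and $\epsilon>0$ there is $\eta>0$ with this property. If $V=\bigoplus_jp_jV^j$ and $\tilde V=\bigoplus_jp_j\tilde V^j$ have blocks with $N$ columns, and $\|V_k-\tilde V_k\|_1\le\eta$ for all $k$, then $|\Cp(V)-\Cp(\tilde V)|\le\epsilon$.
\item $\Cp$ can be computed to any precision on rational matrices.
\end{enumerate}
\end{definition}

In (R3), $\eta$ must not depend on the number of rows or blocks.

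\begin{lemma}\label{lem:regular}
The following measures are regular.
\begin{enumerate}[(a)]
\item $\Cp_\alpha$ for $1\le\alpha<\infty$.
\item For a computable convex function $\V$ on the distributions over a fixed finite set $\KK$, the maximum of $\E\,\V(K|T)-\V(K)$ over priors on $\KK$ and random encodings of $\KK$ into rows, where $T$ is the output. If $\V>0$, the same holds for $\log(\E\,\V(K|T)/\V(K))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Data processing and quasi-convexity give (R1). For (R2), take $Q=\bigoplus_jp_jQ^j$ in \eqref{eq:radius}, with $Q^j$ optimal for $V^j$. For (R3), fix a prior $\nu$. If $\alpha>1$, the sum in \eqref{eq:sibson} equals $\E_j\sum_z\|V^j_\bullet(z)\|_{L^\alpha(\nu)}$ and is at least $1$. By the inequalities of Minkowski and Jensen, it changes by at most
\[
\sum_z\bigl(\E_{j,k}|V^j_k(z)-\tilde V^j_k(z)|\bigr)^{1/\alpha}\le N\eta^{1/\alpha}.
\]
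If $\alpha=1$, the mutual information is $\E_j\sum_z[\phi(\E_kV^j_k(z))-\E_k\phi(V^j_k(z))]$ with $\phi(v)=-v\log v$. Since $|\phi(u)-\phi(v)|=O(\sqrt{|u-v|})$ on $[0,1]$, it changes by $O(N\sqrt\eta)$. Finally, $\Cp_\alpha$ is the maximum of a computable function over a simplex, which gives (R4).

(b) In (R1), $E$ is absorbed into the encoding and $G$ is handled by convexity. For a given prior and encoding, $\E\,\V(K|T)$ is the $p$-average of its values on the blocks, which gives (R2). On one encoded block it is a uniformly continuous function of the prior and a $|\KK|\times N$ matrix. The mean $\ell_1$ distance between corresponding encoded blocks is at most $|\KK|\eta$, so Markov's inequality gives (R3). Property (R4) holds as before.
\end{proof}

Part (b) includes additive $g$-leakage for a fixed computable gain function, and min-entropy leakage for secrets of a fixed size. The measure $\Cp_\infty$ satisfies (R1), (R2) and (R4). Under those three conditions both parties may be taken to be deterministic, so $\LL(\C)$ is a maximum over finitely many rational matrices and is computable.

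\subsection{Entanglement}

In an \emph{entangled strategy}, Alice and Bob share a finite-dimensional state $|\psi\rangle$ and obtain each message by a projective measurement of their own part. The measurement depends on their own trace so far and, for Alice, on the secret. By dilation, general measurements give nothing more.

If $P_1,\dots,P_n$ are Alice's projections along $r$ for secret $k$, put $A^k(r)=P_1\cdots P_{n-1}P_nP_{n-1}\cdots P_1$. Define $B(t)$ likewise. These positive operators satisfy \eqref{eq:levels} with the identity $I$ in place of $1$, and so lie between $0$ and $I$. Writing $\langle X\rangle=\langle\psi|X|\psi\rangle$, the view matrix is
\[
V_k(t)=\sum_r\langle A^k(r)\otimes B(t)\rangle\,\C(r,t).
\]
The \emph{entangled capacity} $\LL^*(\C)\ge\LL(\C)$ is the supremum of $\Cp(V)$ over these matrices. As in~\cite{mestel}, Bob learns only his trace. A final measurement of his state is represented by one more round, and its outcomes count towards his budget.

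For constants $0\le s<c$, let $\Gap(s,c)$ be the problem of accepting channels with $\LL^*\ge c$ and rejecting those with $\LL^*\le s$, given that one of these holds. For a regular measure this problem is in RE. Indeed, strategies with entries in $\mathbb{Q}(\sqrt{-1})$ are dense in each dimension, and $\Cp$ is continuous by (R3). So we may enumerate them and accept on certifying that one exceeds a fixed rational in $(s,c)$.

\section{Entangled channel capacity}\label{sec:upper}

\subsection{Steering}

Once we condition on all of Bob's measurement outcomes, Alice behaves like a classical player. This section uses nothing else about entanglement.

\begin{definition}
A \emph{steered strategy} consists of a strategy $g$ for Bob and strategies $f^k$ and $f^{k,t}$ for Alice, such that $g(t)f^{k,t}\le f^k$ pointwise for all $k,t$, and such that
\[
V_k(t)=g(t)\,w_{f^{k,t}}(t)
\]
defines a stochastic matrix. Let $\LL^\st(\C)$ be the supremum of $\Cp(V)$ over these matrices.
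\end{definition}

\begin{lemma}\label{lem:steer}
Every entangled view matrix comes from a steered strategy. If the adversary budget is at most $d$, then every steered view matrix satisfies $V\le d\,\bar V$ entrywise, where $\bar V$ is the classical view matrix in which Alice uses the $f^k$ and Bob sends uniformly random messages.
\end{lemma}

\begin{proof}
Put $g(t)=\langle I\otimes B(t)\rangle$ and $f^k(r)=\langle A^k(r)\otimes I\rangle$. Put $f^{k,t}(r)=\langle A^k(r)\otimes B(t)\rangle/g(t)$, or $f^{k,t}=f^k$ if $g(t)=0$. These are strategies by linearity of \eqref{eq:levels}, and $g(t)f^{k,t}\le f^k$ because $B(t)\le I$. For any steered strategy this inequality gives $V_k\le w_{f^k}$. Finally $\bar V_k=w_{f^k}/d_0$, where $d_0\le d$ is the adversary budget.
\end{proof}

The proof applies equally to commuting-operator strategies. When $d=1$ it gives $V=\bar V$, so a passive adversary gains nothing under any measure.

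\subsection{Min-entropy}

\begin{theorem}\label{thm:min}
For every channel, $\LL^\st_\infty(\C)=\LL^*_\infty(\C)=\LL_\infty(\C)$. In particular, entangled min-entropy capacity is computable.
\end{theorem}

\begin{proof}
For a steered strategy we have
\[
\sum_t\max_kV_k(t)\le\sum_tg(t)\max_fw_f(t).
\]
Since $w_f(t)$ is linear in $f$, the maximum may be taken over deterministic strategies. The right side is attained classically if Bob uses $g$ and Alice has one secret for each of her deterministic strategies.
\end{proof}

This contradicts the min-entropy cases of Theorems 10, 17 and 18 of~\cite{mestel}. The upper bound in Theorem 17 there treats Bob's last bit as his whole view, although he also knows his question in the game.

The CHSH channel of~\cite{mestel} shows why this matters. It sends uniform bits $x,y$, receives bits $a,u$ from Alice and $b$ from Bob, and gives Bob $v=u$ if $a\oplus b=xy$ and a random bit $v$ otherwise. Let the secret be $(u,j)\in\{0,1\}^2$, let Alice answer $a=jx$, and let Bob answer $b=0$. Each of the four views $(y,v)$ has probability $1/2$ under the secret $(v,y)$. The classical min-entropy capacity is thus a full bit, rather than the stated $\log(7/4)$.

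\subsection{The limit of quantum advantage}

Fix $1\le\alpha<\infty$ and $d\ge2$, and write $\Phi=\Phi_{\alpha,d}$. This function is continuous and vanishes on $[0,\log d]$. Beyond $\log d$ it is strictly increasing, as differentiation shows, and $\Phi(c)\le c-\log d$ because $D_\alpha\le D_\infty$.

\begin{lemma}\label{lem:div}
If $P,\bar P,Q$ are distributions with $P\le d\bar P$ and $D_\alpha(\bar P\|Q)<\infty$, then $D_\alpha(\bar P\|Q)\ge\Phi(D_\alpha(P\|Q))$.
\end{lemma}

\begin{proof}
Let $\lambda=1/d$ and $c=D_\alpha(P\|Q)$, which is finite. We may assume $c>\log d$. Write $\bar P=\lambda P+(1-\lambda)P'$ with $P'$ a distribution. On the support of $\bar P$ put $Q_1=\lambda PQ/\bar P$ and $Q_2=(1-\lambda)P'Q/\bar P$, so that $Q_1+Q_2\le Q$. Using the same formula for $D_\alpha$ with an unnormalised second argument, let
\[
q_1=2^{-D_\alpha(P\|Q_1)},\qquad q_2=2^{-D_\alpha(P'\|Q_2)}.
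\]
The ratio $\bar P/Q$ equals $\lambda P/Q_1$ on the support of $P$, and $(1-\lambda)P'/Q_2$ on the support of $P'$. Substituting gives
\[
D_\alpha(\bar P\|Q)=D_\alpha\bigl((\lambda,1-\lambda)\,\|\,(q_1,q_2)\bigr).
\]
Divergences between distributions are non-negative, so $q_i$ is at most the total mass of $Q_i$. Hence $q_2\le1-q_1$. Also $Q_1\le Q$ gives $q_1\le2^{-c}<\lambda$. The last display is therefore at least $D_\alpha(\lambda\|q_1)\ge\Phi(c)$.
\end{proof}

Lemmas~\ref{lem:steer} and~\ref{lem:div} already give $\LL_\alpha\ge\Phi(\LL^*_\alpha)$. To settle the boundary case of the main theorem we need a strict inequality, for a quantity that can be computed.

\begin{lemma}\label{lem:attain}
The supremum defining $\LL^\st_\alpha(\C)$ is attained, and is computable from $\C$.
\end{lemma}

\begin{proof}
Suppose that Bob has $N$ possible traces. For each $\rho$, the sets $\{Q:D_\alpha(V_k\|Q)\le\rho\}$ are convex subsets of an $(N-1)$-dimensional simplex. By Helly's theorem and \eqref{eq:radius}, some set of at most $N$ rows of $V$ has the same capacity as $V$. So $N$ secrets suffice. In the variables $g$, $f^k$ and $g(t)f^{k,t}$, the steered strategies with $N$ secrets form an explicit rational polytope, on which $V$ is linear. The proof of Lemma~\ref{lem:regular} gives $\Cp_\alpha$ a computable modulus of continuity.
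\end{proof}

\begin{theorem}\label{thm:tradeoff}
Let $1\le\alpha<\infty$, $d\ge2$ and $c>0$. If $\C$ has adversary budget at most $d$ and $\LL^\st_\alpha(\C)\ge c$, then $\LL_\alpha(\C)>\Phi_{\alpha,d}(c)$.
\end{theorem}

\begin{proof}
As $\Phi$ is non-decreasing, we may take $c=\LL^\st_\alpha(\C)$. Let $V$ come from a steered strategy attaining it. Put $s=\LL_\alpha(\C)$, and suppose that $s\le\Phi(c)$.

Let $U_f$ be the distribution of Bob's trace when Alice uses $f$ and Bob is uniform. It is a fixed multiple of $w_f$. By \eqref{eq:radius} there is a $Q$ with $D_\alpha(U_f\|Q)\le s$ for all deterministic $f$, and hence for all $f$. If $s=0$ then $w_f$ does not depend on $f$, so the rows of $V$ coincide and $c=0$. Therefore $s>0$, which forces $c>\log d$ and $s<c$.

For each $k$, Lemmas~\ref{lem:steer} and~\ref{lem:div} give
\[
\Phi(D_\alpha(V_k\|Q))\le D_\alpha(U_{f^k}\|Q)\le s\le\Phi(c).
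\]
So $D_\alpha(V_k\|Q)\le c$. Call $k$ \emph{tight} if equality holds. Some $k$ is tight, since $\Cp_\alpha(V)=c$.

For tight $k$, the distribution $U_{f^k}$ maximises $D_\alpha(\cdot\|Q)$ over the convex set of all $U_f$. On this set $D_\alpha(\cdot\|Q)$ is a strictly increasing function of a strictly convex function, so $U_{f^k}$ is an extreme point. Now let $g(t)>0$. The function $f^k-g(t)f^{k,t}$ is non-negative, so by \eqref{eq:levels} it is $1-g(t)$ times a strategy $f'$. Hence
\[
U_{f^k}=g(t)\,U_{f^{k,t}}+(1-g(t))\,U_{f'},
\]
and extremality gives $U_{f^{k,t}}=U_{f^k}$. It follows that $V_k=g\,w_{f^k}$ for every tight $k$.

The tight rows thus form a classical view matrix. So there is a $Q'$ with $D_\alpha(V_k\|Q')\le s$ for all tight $k$. Put $Q_\tau=(1-\tau)Q+\tau Q'$ with $0<\tau<1$. For tight $k$, convexity gives $D_\alpha(V_k\|Q_\tau)\le(1-\tau)c+\tau s<c$. For the finitely many other $k$,
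\[
D_\alpha(V_k\|Q_\tau)\le D_\alpha(V_k\|Q)-\log(1-\tau)<c
\]
when $\tau$ is small. Thus $\Cp_\alpha(V)<c$, a contradiction.
\end{proof}

\section{Channels from non-local games}\label{sec:games}

Lemma~\ref{lem:steer} says that an entangled view is dominated by $d$ times a classical one. We now show that every such domination can be realised, and can be made to depend on whether a given machine halts.

\subsection{Projection games}

In a \emph{projection game} $G$, questions $(x,y)$ are drawn from a rational distribution. The first player sees $x$ and answers $a$, and the second sees $y$ and answers $\sigma\in\Sigma$. They win if $\sigma=\pi_{xy}(a)$, where the $\pi_{xy}$ are given partial functions. Write $\val(G)$ and $\val^*(G)$ for the suprema of the winning probability over classical and finite-dimensional entangled strategies. We use two known results.

\begin{theorem}\label{thm:cited}
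\begin{enumerate}[(a)]
\item There are constants $L$ and $\omega_0<1$, and a computable map from Turing machines to projection games $G$ with at most $L$ answers for each player, such that $\val^*(G)=1$ if the machine halts and $\val^*(G)\le\omega_0$ otherwise.
\item There are constants $C_1,C_2>0$ such that the $\ell$-fold parallel repetition of any projection game satisfies $\val^*(G^{\otimes\ell})\le\bigl(1-C_1(1-\val^*(G))^{C_2}\bigr)^{\ell/2}$.
\end{enumerate}
\end{theorem}

Part (a) comes from~\cite{mipre,dong,cm}, as explained in \cite[Sections 2.5 and 3.1]{tv}. It can also be read off directly from \cite[Corollary 1.2]{xu}. Part (b) is \cite[Theorem 1]{dsv}. Repetition preserves the projection property and the value $1$. So for some constant $\omega<1$ and every $\ell$, we may assume that there are at most $L^\ell$ answers and that $\val^*(G)\le\omega^\ell$ in the non-halting case.

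\subsection{Masking}

Given $G$ and $d\ge2$, consider the following \emph{masked experiment}. The referee draws $(x,y)$ and a uniformly random function $h:\Sigma\to\Z_d$. The first player sees $x$ and returns $a$, together with an extra value $u$ from some finite set. The second sees $(y,h)$ and returns $b\in\Z_d$. The \emph{offset} is
\[
e=b-h(\pi_{xy}(a)),
\]
or a fresh uniform element of $\Z_d$ if $\pi_{xy}(a)$ is undefined.

Players who can win $G$ can make $e=0$, by sending $b=h(\sigma)$. Players who can rarely win have almost no influence on $e$, and almost no information about it.

\begin{lemma}\label{lem:mask}
Suppose that $\val^*(G)\le\delta$. For every entangled strategy in the masked experiment, every $e_0\in\Z_d$ and all functions $\phi,\theta$ with values in $[-1,1]$,
\[
\Bigl|\E\bigl[\phi(x,a,u)\,\theta(y,h,b)\,(1_{e=e_0}-1/d)\bigr]\Bigr|\le\sqrt\delta.
\]
The same holds for classical strategies if $\val(G)\le\delta$.
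\end{lemma}

\begin{proof}
We have $1_{e=e_0}-1/d=\frac1d\sum_{\chi\ne1}\chi(e-e_0)$, summing over the non-trivial characters of $\Z_d$. So it suffices to bound $|\E[\phi\theta\chi(e)]|$ by $\sqrt\delta$ for one such $\chi$.

Let the measurements be $\{A^x_{a,u}\}$ and $\{B^{y,h}_b\}$, and put
\[
C^{y,h}=\sum_b\theta(y,h,b)\chi(b)B_b^{y,h},\qquad
\hat C^y_\sigma=\E_h\,\overline{\chi(h(\sigma))}\,C^{y,h}.
\]
Each $C^{y,h}$ is a contraction. The functions $h\mapsto\chi(h(\sigma))$, for $\sigma\in\Sigma$, are orthonormal. Bessel's inequality therefore gives $\sum_\sigma\|\hat C^y_\sigma v\|^2\le\E_h\|C^{y,h}v\|^2\le\|v\|^2$ for every vector $v$. So the operators $M^y_\sigma=(\hat C^y_\sigma)^\dagger\hat C^y_\sigma$ sum to at most $I$, and can be completed to a measurement for the second player of $G$.

Answers with $\pi_{xy}(a)$ undefined contribute nothing to the expectation. Summing over the others and applying Cauchy--Schwarz,
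\begin{align*}
|\E[\phi\theta\chi(e)]|
&\le\E_{x,y}\sum_{a,u}\bigl|\langle A^x_{a,u}\otimes\hat C^y_{\pi_{xy}(a)}\rangle\bigr|\\
&\le\Bigl(\E_{x,y}\sum_{a,u}\langle A^x_{a,u}\otimes I\rangle\Bigr)^{1/2}
\Bigl(\E_{x,y}\sum_{a,u}\langle A^x_{a,u}\otimes M^y_{\pi_{xy}(a)}\rangle\Bigr)^{1/2}.
\end{align*}
The first factor is at most $1$. The second is at most $\sqrt\delta$, because the sum inside it is bounded by a winning probability in $G$. For a classical strategy all the operators are scalars, so the strategy constructed for $G$ is classical too.
\end{proof}

\subsection{Realising a domination}

\begin{definition}
Let $d\ge2$, and let $W\le d\bar W$ be rational stochastic matrices of the same shape. Put $W'=(d\bar W-W)/(d-1)$, which is also stochastic. The two-round channel $\C_G$ runs the masked experiment with Alice as first player and Bob as second. It sends the questions in round one and receives the answers in round two, with $u$ naming a row of $W$. It then gives Bob a sample $z$ from $W_u$ if $e=0$, and from $W'_u$ otherwise.
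\end{definition}

The first-round input alphabets are singletons, so the adversary budget is $d$.\footnote{One may instead use the same alphabets in both rounds, as in~\cite{mestel}, and ignore the first messages. Neither capacity changes. Alice's first measurement merges with her second. Bob's has an outcome independent of the secret, so we may condition on it and use (R2).}

\begin{theorem}\label{thm:realise}
Fix a regular measure, matrices $W\le d\bar W$ as above and $\epsilon>0$. There is $\delta>0$ such that, for every projection game $G$:
\begin{enumerate}[(i)]
\item if $\val^*(G)=1$ then $\LL^*(\C_G)\ge\Cp(W)$;
\item if $\val^*(G)\le\delta$ then $\LL^*(\C_G)\le\Cp(\bar W)+\epsilon$;
\item if $\val(G)\le\delta$ then $\LL(\C_G)\le\Cp(\bar W)+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let the parties follow a strategy that wins $G$ with probability at least $1-\eta$. Alice sends her secret as $u$, and Bob sends $b=h(\sigma)$. Given the secret $u$, the law of $z$ is within $2\eta$ of $W_u$ in $\ell_1$. Apply (R1) to discard the rest of Bob's view, and let $\eta\to0$ using (R3).

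For (ii), take any entangled strategy. Bob's view is $(j,z)$ with $j=(y,h,b)$, and the law $p$ of $j$ does not depend on the secret. Given all earlier messages and $e$, the law of $z$ is
\[
\bar W_u+(1_{e=0}-1/d)(W_u-W'_u).
\]
Let $\tilde V$ be the view matrix obtained if $z$ is drawn from $\bar W_u$ instead. Then $\tilde V=\bigoplus_jp_jE^j\bar W$, where $E^j_k$ is the law of $u$ given $j$ and the secret $k$. By (R1) and (R2), $\Cp(\tilde V)\le\Cp(\bar W)$.

Let $W$ have $R$ rows. For each secret $k$ the true view matrix $V$ satisfies
\begin{equation}\label{eq:close}
\|V_k-\tilde V_k\|_1\le2\sum_{u_0}\sum_{j_0}\Bigl|\E\bigl[1_{u=u_0}1_{j=j_0}(1_{e=0}-1/d)\,\big|\,k\bigr]\Bigr|\le2R\sqrt\delta.
\end{equation}
For the last step, apply Lemma~\ref{lem:mask} once for each $u_0$, with $\phi=1_{u=u_0}$ and with $\theta(j_0)$ the sign of the corresponding term. The blocks of $V$ and $\tilde V$ have as many columns as $W$. So (R3) supplies a $\delta$ that does not depend on $G$.

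The same argument with classical strategies proves (iii).
\end{proof}

\section{The threshold of computability}\label{sec:threshold}

\subsection{Regular measures}

For a regular measure, $d\ge2$ and $s>0$, define
\[
F_d(s)=\sup\{\Cp(W):\ W\le d\bar W,\ \Cp(\bar W)<s\},
\]
where $W$ and $\bar W$ range over rational stochastic matrices. This definition involves neither interaction nor entanglement.

\begin{theorem}\label{thm:general}
Fix a regular measure, $d\ge2$ and $0<s<c$. Consider $\Gap(s,c)$ on channels with adversary budget at most $d$.
\begin{enumerate}[(i)]
\item It is RE-complete, already for two-round channels, if there are rational $W\le d\bar W$ with $\Cp(\bar W)<s$ and $\Cp(W)\ge c$. In particular this holds if $c<F_d(s)$.
\item It is decidable if $c>F_d(s')$ for some $s'>s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\delta$ from Theorem~\ref{thm:realise} with $\epsilon=s-\Cp(\bar W)$, and fix $\ell$ with $\omega^\ell\le\delta$. Map a machine to its $\ell$-fold repeated game $G$, and then to $\C_G$. The entangled capacity is at least $c$ if the machine halts and at most $s$ otherwise. Membership in RE was shown in Section~\ref{sec:prelim}.

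For (ii), suppose that $\LL(\C)<s'$. By Lemma~\ref{lem:steer}, every entangled strategy with entries in $\mathbb{Q}(\sqrt{-1})$ has $\Cp(V)\le F_d(s')$. By density, $\LL^*(\C)\le F_d(s')<c$. So channels to be accepted have $\LL\ge s'$, while channels to be rejected have $\LL\le s$. It suffices to approximate the classical capacity.
\end{proof}

Let $I_d$ be the $d\times d$ identity matrix. It is dominated by $d$ times the matrix whose rows are all uniform, and that matrix has capacity zero. This gives the following.

\begin{corollary}\label{cor:onebit}
For every regular measure, $d\ge2$ and $0<s<c\le\Cp(I_d)$, the problem $\Gap(s,c)$ is RE-complete on two-round channels with adversary budget $d$.
\end{corollary}

For Shannon capacity, $d=2$ recovers the statement of \cite[Theorem 18]{mestel}, with $0.19$ replaced by any positive constant and with Bob sending one bit. Letting $d$ grow makes every gap $0<s<c$ RE-complete.

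Theorem~\ref{thm:general} also repairs the min-entropy case when the secret is restricted to $N\ge2$ values. For that measure $F_d(s)=\min\{\log N,\ s+\log d\}$. The upper bound holds because domination multiplies Bob's guessing probability by at most $d$. For the lower bound, take $N\times N$ matrices with constant diagonal and constant off-diagonal entries. Give $W$ a rational diagonal $q\ge1/N$ and $\bar W$ the diagonal $\max\{1/N,q/d\}$. Then $W\le d\bar W$, and the capacities are $\log(Nq)$ and $\max\{0,\log(Nq/d)\}$.

\subsection{Shannon and R\'enyi capacity}

For these measures we can identify the threshold, and decide the boundary as well.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$, and let $1\le\alpha<\infty$ and $0\le s<c$ be computable reals. Consider R\'enyi capacity of order $\alpha$, on channels with adversary budget at most $d$.
\begin{enumerate}[(i)]
\item If $s>\Phi_{\alpha,d}(c)$, then $\Gap(s,c)$ is RE-complete, already for two-round channels. Moreover, some two-round channel has $\LL_\alpha\le s$ and $\LL^*_\alpha\ge c$.
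\item If $s\le\Phi_{\alpha,d}(c)$, then $\Gap(s,c)$ is decidable, with no restriction on the number of rounds. Moreover, no channel has $\LL_\alpha\le s$ and $\LL^*_\alpha\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By continuity there is a positive rational $q=M/N\le\min\{2^{-c},1/d\}$ with $D_\alpha(1/d\,\|\,q)<s$. Index rows and columns by $\Z_N$, and let $S_u=\{u+1,\dots,u+M\}$. Let $W_u$ be uniform on $S_u$. Let $\bar W_u$ spread mass $1/d$ uniformly on $S_u$ and the remaining mass uniformly on its complement. Then $W\le d\bar W$.

Taking $Q$ uniform in \eqref{eq:radius} gives $\Cp_\alpha(\bar W)\le D_\alpha(1/d\,\|\,q)<s$. Every $Q$ gives mass at most $q$ to some $S_u$, and then $D_\alpha(W_u\|Q)\ge\log(1/q)$ by data processing. So $\Cp_\alpha(W)\ge c$, and Theorem~\ref{thm:general}(i) gives RE-completeness.

The magic square game, in which one player fills a row or column and the other a cell in it, is a projection game with $\val^*=1>\val$~\cite{chtw}. By Raz's theorem~\cite{raz}, the classical values of its parallel repetitions tend to zero. Parts (i) and (iii) of Theorem~\ref{thm:realise} now give the required channel.

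(ii) By Theorem~\ref{thm:tradeoff}, $\LL^\st_\alpha\ge c$ implies $\LL_\alpha>s$. As $\LL^*_\alpha\le\LL^\st_\alpha$, this proves the second claim. It also shows that every channel satisfies at least one of
\[
\LL_\alpha(\C)>s,\qquad\LL^\st_\alpha(\C)<c.
\]
Both capacities are computable, the second by Lemma~\ref{lem:attain}. Approximate them more and more closely until one of these strict inequalities is certified. The first excludes $\LL^*_\alpha\le s$, so we accept. The second excludes $\LL^*_\alpha\ge c$, so we reject.
\end{proof}

\subsection{Bounding the victim instead}

Restricting only Alice's messages does not help an algorithm. Suppose that the victim budget is $m$, and let $f^\circ=1/m$ be her uniform strategy. Every strategy satisfies $f\le mf^\circ$, so Lemma~\ref{lem:steer} gives
\begin{equation}\label{eq:victim}
V_k\le m\,g\,w_{f^\circ}.
\end{equation}
Hence $\LL^*_\alpha\le\log m=\Cp_\alpha(I_m)$. For finite $\alpha$, every gap with $s>0$ in this range is undecidable.

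\begin{proposition}\label{prop:victim}
For every regular measure, $m\ge2$ and $0<s<c\le\Cp(I_m)$, the problem $\Gap(s,c)$ is RE-complete on two-round channels with victim budget $m$.
\end{proposition}

\begin{proof}
Run the masked experiment over $\Z_m$ with Bob as first player, Alice as second, and no extra value $u$. Then give Bob the offset $e$.

If $\val^*(G)=1$, Alice sends $k+h(\sigma)$ for a secret $k\in\Z_m$. Bob receives $k$ with probability arbitrarily close to $1$, so $\LL^*\ge\Cp(I_m)$ by (R1) and (R3).

If $\val^*(G)\le\delta$, apply Lemma~\ref{lem:mask} for each secret and each $e_0$, with $\theta=1$ and $\phi$ a suitable sign. It shows that the law of Bob's view $(x,a,e)$ is within $m\sqrt\delta$ in $\ell_1$ of the law of $(x,a)$ times the uniform distribution. This product does not depend on the secret. By (R3), $\LL^*\le s$ once $\delta$ is small enough, and we conclude as in Theorem~\ref{thm:general}.
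\end{proof}

\section{Nearly purely quantum channels}\label{sec:both}

In~\cite{mestel} a channel is called purely quantum if $\LL^*>\LL=0$, and it is shown that none exists. Theorem~\ref{thm:main} shows that, with a one-bit adversary, channels can come arbitrarily close to being so. For Shannon capacity, we now find how close they can come when both budgets are bounded.

\subsection{The upper bound}

We use Grothendieck's inequality in the following form~\cite{pisier}. For a real matrix $(c_{ij})$ and vectors $u_i,v_j$ in a real Hilbert space,
\[
\sum_{i,j}c_{ij}\langle u_i,v_j\rangle\le1.8\,\max\Bigl\{\sum_{i,j}c_{ij}\xi_i\zeta_j:\ |\xi_i|\le\|u_i\|,\ |\zeta_j|\le\|v_j\|\Bigr\}.
\]

\begin{theorem}\label{thm:groth}
There is an absolute constant $C$ such that every channel with victim budget $m\ge2$ and adversary budget $d$ satisfies
\[
\LL^*_1(\C)\le C\,md\log m\cdot\LL_1(\C).
\]
\end{theorem}

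\begin{proof}
Let $s=\LL_1(\C)$, $\epsilon=2\sqrt{ds}$ and $w=w_{f^\circ}$. Considering a uniform Bob, there is a $Q$ with $D_1(w_f/d\,\|\,Q)\le s$ for every strategy $f$. Since $\|\sqrt P-\sqrt Q\|_2^2\le D_1(P\|Q)$ for all distributions, the triangle inequality gives
\begin{equation}\label{eq:hell}
\|\sqrt{w_f}-\sqrt w\|_2\le\epsilon\quad\text{for every strategy }f.
\end{equation}

Fix an entangled strategy, with $g$ as in Lemma~\ref{lem:steer}, and put $R=gw$. Fix a secret $k$, and write $P=V_k$ and $A=A^k$. By \eqref{eq:victim}, $P\le mR$. Put $\theta=(P-R)/(P+R)$, taken to be $0$ where $R=0$, and
\[
\Delta=\sum_t\theta\,(P-R)=\sum_t\theta^2(P+R).
\]
We will show that $\Delta=O(m\epsilon^2)$, and then pass to relative entropy.

\emph{Step 1: classical strategies.}
We have $|w_f-w|\le2\sqrt w\,|\sqrt{w_f}-\sqrt w|+(\sqrt{w_f}-\sqrt w)^2$. Also $|\theta|\sqrt g\le1$ and $\sum_t\theta^2gw\le\Delta$. So Cauchy--Schwarz and \eqref{eq:hell} give, for every strategy $f$,
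\begin{equation}\label{eq:step1}
\sum_t|\theta|\sqrt g\,|w_f-w|\le2\epsilon\sqrt\Delta+\epsilon^2=:\Gamma.
\end{equation}

\emph{Step 2: one round at a time.}
Let $m_i=|\A_1|\cdots|\A_i|$ and $m_0=1$. For a scalar or operator function $\xi$ of $(a_1,x_1,\dots,a_i)$, define a function of $r$ by
\[
\partial_i\xi=\frac{m_i}{m}\Bigl(\xi-\frac1{|\A_i|}\sum_{a_i}\xi\Bigr).
\]
Let $A_i$ be the operators that \eqref{eq:levels} associates with $A$. Then $\partial_iA_i=(m_iA_i-m_{i-1}A_{i-1})/m$, so $\sum_i\partial_iA_i=A-I/m$. Therefore $\Delta=\sum_i\Delta_i$, where
\[
\Delta_i=\sum_{r,t}\theta(t)\,\C(r,t)\,\langle\partial_iA_i(r)\otimes B(t)\rangle.
\]
This vanishes when $|\A_i|=1$.

Write $f=f^k$, so that $f_i=\langle A_i\otimes I\rangle$. The vectors $(A_i\otimes I)|\psi\rangle$ and $(I\otimes B(t))|\psi\rangle$ have real inner products. Their norms are at most $\sqrt{f_i}$ and $\sqrt{g(t)}$, because the operators lie between $0$ and $I$. By Grothendieck's inequality there are real functions with $|\xi|\le\sqrt{f_i}$ and $|\zeta|\le\sqrt g$ such that
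\begin{equation}\label{eq:step2}
\Delta_i\le1.8\sum_t\theta(t)\,\zeta(t)\,w_{\partial_i\xi}(t).
\end{equation}

\emph{Step 3: rounding to strategies.}
Let $f^{(i)}=m_if_i/m$. This is the strategy that follows $f$ for $i$ rounds and is uniform afterwards. Put $\tilde f=(f^{(i)}+f^{(i-1)}+2f^\circ)/4$. The inequality of arithmetic and geometric means gives $|\xi|\le\frac12\sqrt{m_i}\,(f_i+1/m_i)$. Applying this to both terms of $\partial_i\xi$ yields
\[
|\partial_i\xi|\le2\sqrt{m_i}\,\tilde f.
\]
Moreover $\partial_i\xi$ satisfies \eqref{eq:levels} with $0$ in place of $1$, since it ignores the rounds after $i$ and sums to zero over $a_i$. So $f^\pm=\tilde f\pm\partial_i\xi/(2\sqrt{m_i})$ are strategies, and $\partial_i\xi=\sqrt{m_i}\,(f^+-f^-)$. By \eqref{eq:step1} and \eqref{eq:step2}, $\Delta_i\le3.6\sqrt{m_i}\,\Gamma$.

In each round that contributes, $m_i$ at least doubles. The numbers $\sqrt{m_i}$ for these rounds therefore sum to at most $3.5\sqrt m$. With $\kappa=13\sqrt m$ we obtain $\Delta\le\kappa(2\epsilon\sqrt\Delta+\epsilon^2)$. Hence $\sqrt\Delta\le3\kappa\epsilon$, and $\Delta=O(mds)$.

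\emph{Step 4: relative entropy.}
For $0\le v\le m$ we have
\[
v\ln v-v+1\le6\ln m\cdot\frac{(v-1)^2}{v+1}.
\]
Indeed, the left side is at most $(v-1)^2$ when $v\le2$. It is at most $v\ln m$ when $v\ge2$, and then $v(v+1)\le6(v-1)^2$. Put $v=P/R$ and average with respect to $R$, to get $D_1(P\|R)\le6\Delta\log m$. Since $R$ does not depend on $k$, the theorem follows from \eqref{eq:radius}.
\end{proof}

\subsection{Lower bounds}

The divergence of a bit of bias $\beta$, that is, a coin with parameter $(1+\beta)/2$, from a uniform bit lies between $\beta^2/2$ and $\beta^2$. We also use the hypercontractive inequality on the Boolean cube~\cite{odonnell}: the noise operator satisfies $\|T_\rho\phi\|_q\le\|\phi\|_p$ for $q\ge2$ and $p=1+\rho^2(q-1)$.

\begin{theorem}\label{thm:kv}
For each integer $\ell\ge2$ there is a two-round channel with budgets $d=2^\ell$ and $m=2d$ such that $\LL_1\le16/d^2$ and $\LL^*_1\ge1/(2\ell^4)$. In particular $\LL^*_1/\LL_1\ge md/(64\ell^4)$.
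\end{theorem}

\begin{proof}
Let $H\subset\mathbb{F}_2^d$ be the Hadamard code, which has $d$ words, and let $\rho=1/\ell$. The system draws a uniform $v\in\mathbb{F}_2^d$, and a string $z$ of independent bits each equal to $1$ with probability $(1-\rho)/2$. It sends the coset $x=v+H$ to Alice and the coset $y=v+z+H$ to Bob. They name elements $a\in x$ and $b\in y$, each by an index in $\{1,\dots,d\}$, and Alice adds a bit $u$. Bob receives $u$ if $a+b=z$, and a fresh random bit otherwise.

The entangled strategy is that of~\cite{brsw}. The parties share a maximally entangled state of dimension $d$. Each measures in the orthonormal basis of vectors $((-1)^{a_i}/\sqrt d)_{i\le d}$, with $a$ ranging over their own coset. Then $a+b=z$ with probability $\E(1-2|z|/d)^2\ge\rho^2$. Sending a uniform secret bit as $u$ gives $\LL^*_1\ge\rho^4/2$.

Classically, fix a deterministic strategy $b(y)$ for Bob. A deterministic strategy for Alice selects a set $S$ with one element in each coset, so $S$ has density $1/d$. The noise $z$ is independent of $y$, and $a+b=z$ exactly when $b(y)+z\in S$. Given $y$, the bias of Bob's last bit is therefore at most $T_\rho1_S(b(y))$ in absolute value.

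Let $Q$ be the law of Bob's view with the last bit replaced by a uniform one. The divergence of his true view from $Q$ is at most
\[
\E_y\,T_\rho1_S(b(y))^2\le\Bigl(\E_y\sum_{b\in y}T_\rho1_S(b)^\ell\Bigr)^{2/\ell}
=d^{2/\ell}\,\|T_\rho1_S\|_\ell^2\le4\,d^{-2/p},
\]
where $p=1+\rho^2(\ell-1)$. As $1/p\ge1-1/\ell$, this is at most $16/d^2$. Now apply \eqref{eq:radius}.
\end{proof}

\begin{corollary}
Among $n$-round channels in which each party sends one bit per round, and which have $\LL_1>0$, the supremum of $\LL^*_1/\LL_1$ is at least $\Omega(4^n/n^4)$ and at most $O(n4^n)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:groth} with $m=d=2^n$. For the lower bound take $\ell=n-2$ in Theorem~\ref{thm:kv}. Send the questions in round one and collect the answers bit by bit in the other $n-1$ rounds, ignoring spare bits. Deterministic strategies gain nothing from this change, and the entangled strategy is still available.
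\end{proof}

By Theorem~\ref{thm:groth}, computing $\LL_1$ approximates $\LL^*_1$ within a factor $O(md\log m)$. Some power of $m$ is unavoidable for any algorithm.

\begin{proposition}\label{prop:power}
There is $\gamma>0$ such that, for all sufficiently large $m$, no algorithm approximates $\LL^*_1$ within a factor $m^\gamma$ on channels with victim budget at most $m$ and adversary budget $2$.
\end{proposition}

\begin{proof}
Use $\C_G$ with $d=2$, $W=I_2$ and $\bar W$ uniform, where $G$ is the $\ell$-fold repeated game of Section~\ref{sec:games}. The victim budget is at most $2L^\ell$. In the halting case $\LL^*_1\ge1$. Otherwise \eqref{eq:close} shows that, for every secret, the mean absolute bias of $z$ given $j$ is at most $4\omega^{\ell/2}$. Hence $\LL^*_1\le4\omega^{\ell/2}$. Choose the largest $\ell$ with $2L^\ell\le m$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

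\subsection{What a classical audit is worth}

The value of a classical bound depends on how leakage is measured. A bound on min-entropy capacity over all secrets holds unchanged against entangled parties. Since $\Cp_\alpha\le\Cp_\infty$, it also bounds their Shannon capacity. A classical bound $s$ on Shannon capacity, for adversary budget $d$, guarantees $\Phi_{1,d}(\LL^*_1)\le s$. No stronger guarantee follows from $s$ and $d$ alone, and no algorithm decides any fixed gap that this guarantee leaves open.

\subsection{Open questions}

When both budgets are bounded, we have not found the exact threshold. For a one-bit adversary, the best computable approximation factor for Shannon capacity lies between $m^\gamma$ and $O(m\log m)$, and we do not know the right exponent. It would also be interesting to find the thresholds for systems that exchange quantum messages, where the proof of Lemma~\ref{lem:steer} no longer applies.

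\end{document}
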